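# OPTIMALITY CONDITIONS WITHOUT CONSTRAINT QUALIFICATIONS FOR A ROBUST BI-LEVEL PROGRAMMING PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimistic bi-level programs with a fully convex lower level, convex upper-level constraints under arbitrary uncertainty sets, and a locally Lipschitz objective having a bounded upper semi-regular convexifactor. Saini, Kailey and Ahmad obtained KKT conditions for a subclass of these problems under an Abadie-type constraint qualification, a closedness condition and several further hypotheses. Without any of these, we prove that every robust local minimizer satisfies an approximate multiplier rule, written with ε-subdifferentials at the reference point. If the lower-level value function is finite near that point, the rule is the strongest necessary condition that can be stated in terms of the convex hull of the convexifactor, and it implies the earlier theorem. When the upper-level constraints involve only the leader's variable, we also obtain exact multipliers for a regular follower with a sharp minimum at the single reference parameter. Sufficient conditions and examples are included.

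**Mathematics Subject Classification.** 49J52, 90C17, 90C26, 90C46.

**Keywords.** Uncertainty, Robust counterpart, Convexifactor, ε-subdifferential, Optimality conditions.

## Introduction

In a bi-level programming problem (BLPP), a leader chooses a decision and a follower answers by solving an optimization problem of their own. The optimal value reformulation merges the two levels into one program, but this program violates the standard constraint qualifications (CQs) at every feasible point [27].

Ye and Zhu [27] introduced partial calmness to obtain KKT conditions nevertheless. This property is restrictive, even for convex followers [10, 19]. Other approaches use Abadie-type CQs [25], directional calmness [2], or metric subregularity of a first-order reformulation [3, 9]. Asymptotic conditions, and the CQs that turn them into KKT conditions, are studied in [17, 18]. Fully convex followers arise, for example, in hyperparameter selection [26]. For them, Kohli [14] and Gadhi [8] gave conditions in terms of convexifactors.

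When the data are uncertain, the robust approach imposes each constraint for all scenarios. Saini, Kailey and Ahmad [24] considered the model

$$\min_{x_1,x_2}F_U(x_1,x_2)\quad\text{s.t.}\quad G_i(x_1,\nu_i)\le0\ \ \forall\nu_i\in\Omega_i,\ i\in I,\qquad x_2\in\Upsilon(x_1),$$

where $\Upsilon$ is the solution map of a fully convex problem. Their main result [24, Theorem 3.1] gives KKT conditions under the following hypotheses:

- an Abadie-type robust constraint qualification (RCQ) and closedness of a multiplier cone;
- inner semicompactness of $\Upsilon$ and lower-level regularity at all follower solutions;
- compact convex sets $\Omega_i$, with $G_i$ continuous and concave in $\nu_i$.

Their conditions can fail at the solution of a problem with a strongly convex quadratic follower, and can hold at points that admit first-order descent (Examples 3.6 and 3.7).

We keep the assumptions on $F_U$ and the convexity of the data in the decision variables. We remove all the listed hypotheses and allow $G_i$ to depend on $x_2$. The resulting rule (Theorem 3.1) is approximate, as Example 3.6 shows it must be. If the value function is finite near the reference point, the rule has a converse and its limiting residual is the steepest descent rate of the linearized objective (Theorem 3.2). It also implies the theorem of [24] (Corollary 3.3).

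For constraints $G_i$ independent of $x_2$ and a regular follower, Theorem 3.4 gives exact multipliers when the follower's minimum is sharp at one parameter. Partial calmness and closedness may both fail in this case.

Our tools come from two sources. Testing every ε-subgradient of a subtracted convex function is Hiriart-Urruty's idea for global optimality of differences of convex functions [11]; see [4] for local optimality and [5] for constrained problems under qualification conditions. CQ-free limiting multipliers for convex programs are developed in [13]. For BLPPs, conditions with semi-infinite constraints were obtained under partial calmness in [6], and global conditions through regularization in [1]. The new step here is a CQ-free formula for the tangent cone to the bi-level feasible set (Proposition 2.5). To our knowledge, neither this formula nor the resulting characterization has appeared before.

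Section 1 collects the preliminaries, and Section 2 describes the model and its tangent cone. Sections 3 and 4 contain the necessary and the sufficient conditions. Sections 5 and 6 give conclusions and open questions.

## 1. Preliminaries

We write $B$ for the closed Euclidean unit ball. For a set $P$, we denote by $\operatorname{cone}P$ the convex cone generated by $P\cup\{0\}$, by $P^-$ the negative polar cone, and by $\sigma_P$ the support function. The tangent cone $T(P,\hat x)$ consists of the limits of sequences $(x^k-\hat x)/t_k$ with $x^k\in P$ and $t_k\downarrow0$.

**Definition 1.1** ([7]). A closed set $\partial^*F(\hat x)$ is an upper semi-regular convexifactor (USRCF) of $F$ at $\hat x$ if
$$\limsup_{t\downarrow0}\frac{F(\hat x+td)-F(\hat x)}{t}\le\sigma_{\partial^*F(\hat x)}(d)\qquad\forall d.$$

**Definition 1.2.** If $f$ is convex and finite at $\hat x$, and $\varepsilon\ge0$, then
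$$\partial_\varepsilon f(\hat x)=\{v: f(x)\ge f(\hat x)+\langle v,x-\hat x\rangle-\varepsilon\ \ \forall x\},\qquad \partial f=\partial_0f.$$

The pairs $(v,\alpha)$ with $\alpha\ge0$ and $v\in\partial_\alpha f(\hat x)$ form a convex set. If $f$ is real-valued, then
$$f(x)=\max\{f(\hat x)+\langle v,x-\hat x\rangle-\alpha:\ \alpha\ge0,\ v\in\partial_\alpha f(\hat x)\},\tag{1}$$
as one sees by taking $v\in\partial f(x)$. For real-valued convex functions $f_j$ we have [12, Theorem XI.3.1.1]
$$\partial_\varepsilon\Big(\sum_jf_j\Big)(\hat x)=\bigcup\Big\{\sum_j\partial_{\varepsilon_j}f_j(\hat x):\ \varepsilon_j\ge0,\ \sum_j\varepsilon_j\le\varepsilon\Big\}.\tag{2}$$

**Lemma 1.3.** *Let $D$ be nonempty, compact and convex, and let $K$ be a closed convex cone. Then*
$$\operatorname{dist}(0,D+K)=\max\{-\sigma_D(d):d\in K^-\cap B\}.$$
*Moreover, for $c>0$, we have $cB\subseteq D+K$ if and only if $\sigma_D(d)\ge c\|d\|$ on $K^-$.*

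*Proof.* The set $D+K$ is closed and convex. Its support function equals $\sigma_D$ on $K^-$ and $+\infty$ elsewhere. Both claims follow by separation. □

## 2. Non-smooth robust bi-level model

Let $x=(x_1,x_2)\in\mathbb R^{n_1}\times\mathbb R^{n_2}=\mathbb R^n$, and let $I$ and $J$ be finite sets. We consider

$$(Q)\qquad\min_xF_U(x)\quad\text{s.t.}\quad G_i(x,\nu)\le0\ \ \forall\nu\in\Omega_i,\ i\in I,\qquad x_2\in\Upsilon(x_1).$$

Here $\Upsilon(x_1)$ and $\varphi(x_1)$ are the solution set and the optimal value of

$$(Q_{x_1})\qquad\min_{x_2}F_L(x_1,x_2)\quad\text{s.t.}\quad g_j(x_1,x_2)\le0,\ j\in J.$$

Throughout, $F_L$, $g_j$ and $G_i(\cdot,\nu)$ are real-valued convex functions on $\mathbb R^n$. The sets $\Omega_i$ are arbitrary and nonempty, and nothing is assumed about the dependence on $\nu$. The function $\varphi$ is convex, possibly with infinite values.

Let $Z$ be the closed convex set defined by all the inequalities $g_j\le0$ and $G_i(\cdot,\nu)\le0$. The robust feasible set is
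$$H=\{x\in Z:F_L(x)\le\varphi(x_1)\}.$$
A robust local minimizer is a local minimizer of $F_U$ on $H$. We fix $\hat x\in H$, so that $F_L(\hat x)=\varphi(\hat x_1)$, and put $T=T(H,\hat x)$ and $J_m=\{j:g_j(\hat x)=0\}$.

**Definition 2.1.** The point $\hat x$ is lower-level regular if $0\in\sum_{j\in J_m}\eta_j\partial_{x_2}g_j(\hat x)$ with $\eta\ge0$ forces $\eta=0$.

**Lemma 2.2.** *If $\hat x$ is lower-level regular, then $\varphi$ is finite near $\hat x_1$. Moreover, $\xi\in\partial_\varepsilon\varphi(\hat x_1)$ if and only if there are $\lambda_j,\alpha_0,\alpha_j\ge0$ with*
$$(\xi,0)\in\partial_{\alpha_0}F_L(\hat x)+\sum_{j\in J}\lambda_j\partial_{\alpha_j}g_j(\hat x),\qquad\alpha_0+\sum_{j\in J}\lambda_j\big(\alpha_j-g_j(\hat x)\big)\le\varepsilon.\tag{3}$$

*Proof.* By regularity and separation, some direction in $x_2$ strictly decreases all active $g_j$. Hence $(Q_{\hat x_1})$ has a Slater point, and $\varphi<+\infty$ near $\hat x_1$. A convex function that is finite at an interior point of its domain never takes the value $-\infty$. This proves the first claim.

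If (3) holds, then
$$F_L(x)+\sum_j\lambda_jg_j(x)\ge\varphi(\hat x_1)+\langle\xi,x_1-\hat x_1\rangle-\varepsilon\qquad\forall x\in\mathbb R^n,\tag{4}$$
which gives $\xi\in\partial_\varepsilon\varphi(\hat x_1)$.

Conversely, let $\xi\in\partial_\varepsilon\varphi(\hat x_1)$. Lagrange duality under Slater's condition [22, Theorem 28.2] provides $\lambda\ge0$ satisfying (4). Put $\varepsilon'=\varepsilon+\sum_j\lambda_jg_j(\hat x)$; taking $x=\hat x$ in (4) shows $\varepsilon'\ge0$. Then $(\xi,0)\in\partial_{\varepsilon'}(F_L+\sum_j\lambda_jg_j)(\hat x)$, and (2) yields (3). □

If $\varphi$ is finite near $\hat x_1$, then it is Lipschitz there, and the sets $\partial_\varepsilon\varphi(\hat x_1)$, $\varepsilon\le1$, are nonempty and uniformly bounded.

**Remark 2.3.** In the model of [24], $G_i$ is independent of $x_2$, upper semicontinuous, and continuous and concave in $\nu$, and $\Omega_i$ is compact and convex. Put $\Psi(x_1)=\max_{i,\nu}G_i(x_1,\nu)$ and
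$$A=\big(\partial\Psi(\hat x_1)\times\{0\}\big)\cup\bigcup_{j\in J_m}\operatorname{conv}\partial^*g_j(\hat x)\cup\big(\partial F_L(\hat x)-\partial\varphi(\hat x_1)\times\{0\}\big),$$
where the first set is omitted if $\Psi(\hat x_1)<0$. The RCQ of [24] is the inclusion $A^-\subseteq T$. When we compute $A$, we take $\partial^*g_j=\partial g_j$.

### A substitute for the RCQ

For $\varepsilon\ge0$ and $\xi\in\partial_\varepsilon\varphi(\hat x_1)$, let $C(\varepsilon,\xi)\subseteq\mathbb R^n\times\mathbb R$ be the convex cone generated by $(0,1)$ and the following vectors, where $\alpha\ge0$:

$$\begin{aligned}
&(v-(\xi,0),\ \alpha-\varepsilon), &&v\in\partial_\alpha F_L(\hat x),\\
&(v,\ \alpha-g_j(\hat x)), &&v\in\partial_\alpha g_j(\hat x),\ j\in J,\\
&(v,\ \alpha-G_i(\hat x,\nu)), &&v\in\partial_\alpha G_i(\cdot,\nu)(\hat x),\ \nu\in\Omega_i,\ i\in I.
\end{aligned}$$

The role of $\operatorname{cone}A$ will be played by the closed convex cones
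$$K(\varepsilon,\xi)=\{w:(w,0)\in\operatorname{cl}C(\varepsilon,\xi)\}.$$

**Lemma 2.4.** *There is a convex cone $L$ with $K(\varepsilon,\xi)^-=\operatorname{cl}L$ and the following properties.*

*(i) If $x\in Z$ satisfies*
$$F_L(x)\le F_L(\hat x)+\langle\xi,x_1-\hat x_1\rangle-\varepsilon,\tag{5}$$
*then $x\in H$ and $x-\hat x\in L$.*

*(ii) For each $d\in L$ there is $t^*\in(0,\infty]$ such that*
$$\hat x+td\in Z,\qquad F_L(\hat x+td)\le F_L(\hat x)+t\langle\xi,d_1\rangle\qquad(0<t<t^*).\tag{6}$$
*If $t^*<\infty$, then also $\hat x+t^*d\in H$.*

*Proof.* Write $C=C(\varepsilon,\xi)$. Since $(0,1)\in C$, every element of $C^-$ has the form $(d,-s)$ with $s\ge0$. Let $L$ be the projection of $C^-$ onto the $d$-component. The bipolar theorem gives $K(\varepsilon,\xi)=L^-$, so $K(\varepsilon,\xi)^-=\operatorname{cl}L$.

Let $s>0$. Applying (1) to each function shows that $(d,-s)\in C^-$ if and only if $x=\hat x+d/s$ belongs to $Z$ and satisfies (5). Such a point lies in $H$, because the right side of (5) is at most $\varphi(x_1)$. Taking $s=1$ proves (i). When $s>0$, claim (ii) follows with $t^*=1/s$ by convexity along the segment $[\hat x,x]$.

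Now let $(d,0)\in C^-$. Then $\langle v,d\rangle\le\langle\xi,d_1\rangle$ for all approximate subgradients $v$ of $F_L$ at $\hat x$, and $\langle v,d\rangle\le0$ for those of the constraints. By (1), property (6) holds with $t^*=\infty$. □

**Proposition 2.5.** *(a) Let $\varepsilon_k\to0$, let $\xi_k\in\partial_{\varepsilon_k}\varphi(\hat x_1)$ be bounded, and let $d^k\in K(\varepsilon_k,\xi_k)^-$ converge to $d$. Then $d\in T$.*

*(b) Suppose that $\varphi$ is finite near $\hat x_1$. Then every $x\in H$ near $\hat x$ satisfies (5) for some $\varepsilon=O(\|x-\hat x\|)$ and some extreme point $\xi$ of $\partial_\varepsilon\varphi(\hat x_1)$. Consequently, every $d\in T$ is a limit as in (a), with $\xi_k$ extreme in $\partial_{\varepsilon_k}\varphi(\hat x_1)$.*

*Proof.* (a) After a perturbation of size at most $1/k$, we may assume that $d^k$ lies in the cone $L$ associated with $(\varepsilon_k,\xi_k)$. Let $t_k^*$ be given by Lemma 2.4(ii). Along a subsequence, $t_k^*\to t^*\in[0,\infty]$ and $\xi_k\to\xi$. Passing to the limit in Definition 1.2 gives $\xi\in\partial\varphi(\hat x_1)$.

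If $t^*=0$, then $\hat x+t_k^*d^k\in H$ for large $k$, so $d\in T$.

If $t^*>0$, fix $t\in(0,t^*)$ and pass to the limit in (6). We obtain $\hat x+td\in Z$ and
$$F_L(\hat x+td)\le\varphi(\hat x_1)+t\langle\xi,d_1\rangle\le\varphi(\hat x_1+td_1).$$
Thus $\hat x+td\in H$ for all small $t>0$, and again $d\in T$.

(b) Let $\ell$ be a Lipschitz constant of $\varphi$ near $\hat x_1$. Choose an extreme point $\xi$ of the compact set $\partial\varphi(x_1)$ and put
$$\varepsilon=\varphi(\hat x_1)-\varphi(x_1)+\langle\xi,x_1-\hat x_1\rangle\in[0,\,2\ell\|x_1-\hat x_1\|].$$
The subgradient inequality at $x_1$ says precisely that $\xi\in\partial_\varepsilon\varphi(\hat x_1)$. Since $F_L(x)=\varphi(x_1)$, relation (5) holds with equality.

Suppose that $\xi$ is the midpoint of $\xi',\xi''\in\partial_\varepsilon\varphi(\hat x_1)$. The mean of the two corresponding affine minorants of $\varphi$ touches $\varphi$ at $x_1$, so both minorants touch there. Hence $\xi',\xi''\in\partial\varphi(x_1)$, and $\xi'=\xi''$. So $\xi$ is extreme in $\partial_\varepsilon\varphi(\hat x_1)$.

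Finally, if $(x^k-\hat x)/t_k\to d$ with $x^k\in H$ and $t_k\downarrow0$, apply this construction and Lemma 2.4(i) to each $x^k$. □

## 3. Necessary condition

The KKT conditions of [24] use one subgradient of $\varphi$ and only active constraints. The next rule tests all approximate subgradients of $\varphi$ in any bounded set, and it admits nearly active scenarios. All subdifferentials are still taken at $\hat x$.

**Theorem 3.1** (Necessary Condition). *Let $\hat x$ be a robust local minimizer of $(Q)$. Assume that $F_U$ is locally Lipschitz and has a bounded USRCF at $\hat x$, and put $D=\operatorname{conv}\partial^*F_U(\hat x)$. Then the following rule holds.*

**(R)** *For all $\delta,\kappa>0$ there is $\bar\varepsilon>0$ with the following property. Whenever $0\le\varepsilon\le\bar\varepsilon$, $\xi\in\partial_\varepsilon\varphi(\hat x_1)\cap\kappa B$ and $\beta>0$, there exist at most $n+1$ pairs $(i_l,\nu_l)$ with $\nu_l\in\Omega_{i_l}$, multipliers $\lambda_0,\mu_j,\tau_l\ge0$ and tolerances $\alpha_0,\alpha_j,\gamma_l\ge0$ such that*

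$$0\in D+\lambda_0\big(\partial_{\alpha_0}F_L(\hat x)-(\xi,0)\big)+\sum_{j\in J}\mu_j\partial_{\alpha_j}g_j(\hat x)+\sum_l\tau_l\,\partial_{\gamma_l}G_{i_l}(\cdot,\nu_l)(\hat x)+\delta B,\tag{R1}$$

$$\lambda_0(\alpha_0-\varepsilon)+\sum_{j\in J}\mu_j\big(\alpha_j-g_j(\hat x)\big)+\sum_l\tau_l\big(\gamma_l-G_{i_l}(\hat x,\nu_l)\big)\le\beta.\tag{R2}$$

*If $\varepsilon>0$, one can also take $\beta=0$.*

*Proof.* The set $D$ is compact. Let $(x^k-\hat x)/t_k\to d$ with $x^k\in H$ and $t_k\downarrow0$. Minimality, Lipschitz continuity and Definition 1.1 give
$$0\le\limsup_k\frac{F_U(x^k)-F_U(\hat x)}{t_k}=\limsup_k\frac{F_U(\hat x+t_kd)-F_U(\hat x)}{t_k}\le\sigma_D(d).\tag{7}$$

Define
$$r(\varepsilon,\xi)=\operatorname{dist}\big(0,D+K(\varepsilon,\xi)\big),\qquad\theta=\max\{-\sigma_D(d):d\in T\cap B\}.$$
By Lemma 1.3, $r(\varepsilon,\xi)=-\sigma_D(d)$ for some $d\in K(\varepsilon,\xi)^-\cap B$. Compactness of $B$ and Proposition 2.5(a) therefore show that
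$$\limsup_kr(\varepsilon_k,\xi_k)\le\theta\tag{8}$$
whenever $\varepsilon_k\to0$ and $\xi_k\in\partial_{\varepsilon_k}\varphi(\hat x_1)$ is bounded.

By (7), $\theta=0$. Hence there is $\bar\varepsilon>0$ such that $r(\varepsilon,\xi)<\delta/3$ for all pairs $(\varepsilon,\xi)$ admitted in (R). Fix such a pair and $\beta>0$. By the definition of $K(\varepsilon,\xi)$, there are $u\in D$ and $(w,b)\in C(\varepsilon,\xi)$ with $\|u+w\|<\delta/2$ and $b\le\beta$.

If $\varepsilon>0$, fix $v\in\partial F_L(\hat x)$, make the above choice with $\beta$ so small that $(\beta/\varepsilon)\|v-(\xi,0)\|<\delta/2$, and add $(\beta/\varepsilon)(v-(\xi,0),-\varepsilon)$ to $(w,b)$. The new pair lies in $C(\varepsilon,\xi)$ and satisfies $\|u+w\|<\delta$ and $b\le0$.

By Carathéodory's theorem, $(w,b)$ is a nonnegative combination of at most $n+1$ generators. Discarding the generator $(0,1)$ can only lower $b$. Generators coming from $F_L$, or from the same $g_j$, can be merged because the pairs $(v,\alpha)$ form a convex set. This gives (R1) and (R2). □

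If all tolerances vanish, (R1) is the KKT inclusion and (R2) is complementary slackness. Under lower-level regularity, Lemma 2.2 expresses $\xi$ through approximate multipliers of the follower, so that $\varphi$ disappears from the rule.

We next prove a converse. The construction in part (c) follows the variational description of regular normals in [23, Theorem 6.11].

**Theorem 3.2** (Exactness). *Let $\hat x\in H$, let $\varphi$ be finite near $\hat x_1$, and let $D\subseteq\mathbb R^n$ be nonempty, compact and convex. Then*
$$\lim_{\bar\varepsilon\downarrow0}\ \sup_{\substack{0\le\varepsilon\le\bar\varepsilon\\ \xi\in\partial_\varepsilon\varphi(\hat x_1)}}\operatorname{dist}\big(0,D+K(\varepsilon,\xi)\big)=\max_{d\in T\cap B}\big(-\sigma_D(d)\big).\tag{9}$$
*The limit is unchanged if only extreme points $\xi$ are used. Moreover, the following are equivalent:*

*(a) rule (R) holds for $D$;*

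*(b) $\sigma_D\ge0$ on $T$;*

*(c) there is a convex Lipschitz function $F$ with $\partial F(\hat x)=D$ for which $\hat x$ is a global minimizer on $H$.*

*Proof.* The limit exists by monotonicity. The tested vectors $\xi$ are bounded, so (8), whose proof did not use minimality, gives "$\le$" in (9).

For the reverse inequality, let $d\in T\cap B$. Take $d^k\to d$ as in Proposition 2.5(b) and divide $d^k$ by $\max\{1,\|d^k\|\}$. Lemma 1.3 gives $r(\varepsilon_k,\xi_k)\ge-\sigma_D(d^k)\to-\sigma_D(d)$. This proves (9) and the claim about extreme points.

(a)⇒(b). Suppose that (R1) and (R2) are solvable for fixed $\varepsilon,\xi,\delta$ and every $\beta>0$. Since $(0,1)\in C(\varepsilon,\xi)$, we obtain $(w_\beta,\beta)\in C(\varepsilon,\xi)$ with $-w_\beta\in D+\delta B$. The vectors $w_\beta$ are bounded, and any cluster point as $\beta\downarrow0$ lies in $K(\varepsilon,\xi)$. Hence $r(\varepsilon,\xi)\le\delta$. As $\delta$ is arbitrary, both sides of (9) vanish.

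(b)⇒(c). For $t>0$, put
$$m(t)=\sup\Big(\{0\}\cup\Big\{-\frac{\sigma_D(x-\hat x)}{\|x-\hat x\|}:x\in H,\ 0<\|x-\hat x\|\le t\Big\}\Big).$$
This function is bounded and nondecreasing, and (b) implies $m(t)\to0$ as $t\downarrow0$. Therefore $\omega(t)=\int_0^{2t}m(s)\,ds$ is convex, nondecreasing and Lipschitz, with $t\,m(t)\le\omega(t)$ and $\omega(t)=o(t)$ as $t\downarrow0$. The function
$$F(x)=\sigma_D(x-\hat x)+\omega(\|x-\hat x\|)$$
is convex and Lipschitz, has $\partial F(\hat x)=D$, and satisfies $F\ge0=F(\hat x)$ on $H$.

(c)⇒(a). The set $D$ is a bounded USRCF of $F$, so Theorem 3.1 applies. □

Thus, when $\varphi$ is finite near $\hat x_1$, (R) implies every necessary optimality condition that is valid for all such objectives and depends on the objective only through $D$.

**Corollary 3.3.** *In the model of Remark 2.3, let $\hat x\in H$ be lower-level regular. Assume that the RCQ holds and that $\operatorname{cone}A$ is closed. Then (R) implies*
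$$0\in D+\operatorname{cone}A,\tag{10}$$
*and hence conditions (1)–(5) of [24, Theorem 3.1], with the auxiliary follower solution $x_2^*$ equal to $\hat x_2$. Inner semicompactness is not needed.*

*Proof.* By Lemma 2.2 and Theorem 3.2, $\sigma_D\ge0$ on $T\supseteq A^-$. Lemma 1.3 gives (10).

It remains to expand the subgradients of $\Psi$ and $\varphi$ that occur in (10). A subgradient of $\Psi$ is a convex combination of subgradients of the active functions $\max_\nu G_i(\cdot,\nu)$. By concavity in $\nu$, each of these lies in $\partial_{x_1}G_i(\hat x_1,\hat\nu_i)$ for a maximizing scenario $\hat\nu_i$ [15, Theorem 2.4].

For $\xi\in\partial\varphi(\hat x_1)$, relation (3) with $\varepsilon=0$ gives multipliers with $\lambda_jg_j(\hat x)=0$ and
$$\xi\in\partial_{x_1}F_L(\hat x)+\sum_j\lambda_j\partial_{x_1}g_j(\hat x),\qquad0\in\partial_{x_2}F_L(\hat x)+\sum_j\lambda_j\partial_{x_2}g_j(\hat x).$$
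Substituting these expressions into (10) yields the stated conditions. □

Exact multipliers are also available under a hypothesis that can be checked from subgradients at $\hat x$:
$$0\in\operatorname{int}\Big(\partial_{x_2}F_L(\hat x)+\sum_{j\in J_m}\operatorname{cone}\partial_{x_2}g_j(\hat x)\Big).\tag{11}$$
This is the dual form of a sharp minimum of the single problem $(Q_{\hat x_1})$. Unlike the uniform weak sharp minimum condition of [27], it imposes no uniformity in $x_1$. The subspace $V$ used below is borrowed from the $\mathcal{VU}$-theory of [16].

**Theorem 3.4** (Exact Multipliers). *In addition to the assumptions of Theorem 3.1, suppose that the $G_i$ are independent of $x_2$, that $\hat x$ is lower-level regular, and that (11) holds. Let $N$ be the normal cone at $\hat x_1$ to the set $X$ defined by the robust constraints. Then for every $\xi\in\operatorname{ri}\partial\varphi(\hat x_1)$ there are $\lambda_0,\mu_j\ge0$ with*
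$$0\in D+\lambda_0\big(\partial F_L(\hat x)-(\xi,0)\big)+\sum_{j\in J_m}\mu_j\partial g_j(\hat x)+N\times\{0\}.\tag{12}$$

*Proof.* Put $S=\partial F_L(\hat x)+\sum_{j\in J_m}\operatorname{cone}\partial g_j(\hat x)$ and $M=\mathbb R^{n_1}\times\{0\}$. By Lemma 2.2, $S\cap M=\partial\varphi(\hat x_1)\times\{0\}$.

The projection of $S$ onto the $x_2$-space is the set in (11) [22, Theorem 23.9]. Hence $M$ meets $\operatorname{ri}S$, and $\operatorname{ri}(S\cap M)=M\cap\operatorname{ri}S$ [22, Theorem 6.6 and Corollary 6.5.1]. Thus $(\xi,0)\in\operatorname{ri}S$. It follows that $V=\operatorname{cone}(S-(\xi,0))$ is a subspace and that $(\xi,0)+c(V\cap B)\subseteq S$ for some $c>0$.

Let $\Pi$ be the orthogonal projection onto $V$. Whenever $g_j(x)\le0$ for all $j$, we have
$$F_L(x)-F_L(\hat x)\ge\sigma_S(x-\hat x)\ge\langle\xi,x_1-\hat x_1\rangle+c\|\Pi(x-\hat x)\|.\tag{13}$$
By (11), $V$ projects onto all of $\mathbb R^{n_2}$. So there is $c'>0$ with
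$$\|\Pi(0,e_2)\|\ge c'\|e_2\|\qquad\forall e_2\in\mathbb R^{n_2}.\tag{14}$$
Relations (13) and (14) make the follower's problem coercive. Therefore $\Upsilon(x_1)\ne\emptyset$ for $x_1$ near $\hat x_1$.

Let $d\in T(X,\hat x_1)\times\mathbb R^{n_2}$. Choose $x_1^k\in X$ and $t_k\downarrow0$ with $(x_1^k-\hat x_1)/t_k\to d_1$, and choose $x_2^k\in\Upsilon(x_1^k)$. Then $x^k\in H$. Put $e^k=(x^k-\hat x)/t_k$ and $a=\operatorname{diam}\partial\varphi(\hat x_1)$. By (13) and the Lipschitz continuity of $\varphi$,
$$c\limsup_k\|\Pi e^k\|\le\varphi'(\hat x_1;d_1)-\langle\xi,d_1\rangle=\max_{\xi'\in\partial\varphi(\hat x_1)}\langle(\xi'-\xi,0),d\rangle\le a\|\Pi d\|.$$
The last step uses $(\xi'-\xi,0)\in V$.

By (14), the sequence $e^k$ is bounded. A cluster point $e$ belongs to $T$, and $e_1=d_1$. Applying (14) to $d-e$ gives
$$\|d-e\|\le\frac{1+a/c}{c'}\,\|\Pi d\|.$$
Since $\sigma_D$ is Lipschitz and $\sigma_D(e)\ge0$ by (7), there is a constant $\rho$, independent of $d$, such that $\sigma_D(d)+\rho\|\Pi d\|\ge0$.

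In other words, the support function of $D+\rho(V\cap B)$ is nonnegative on $(N\times\{0\})^-$. Lemma 1.3 gives $0\in D+V+N\times\{0\}$, which is (12). □

In the model of Remark 2.3, suppose that $\Psi$ is negative somewhere. Then $N=\operatorname{cone}\partial\Psi(\hat x_1)$ if $\Psi(\hat x_1)=0$, and $N=\{0\}$ otherwise. So Theorem 3.4 gives the conclusion of [24] without assuming the RCQ, closedness or inner semicompactness.

For differentiable data, no weaker assumption on the values and gradients at $\hat x$ can replace (11).

**Proposition 3.5.** *Let the $G_i$ be independent of $x_2$, and let $F_L$ and $g_j$ be differentiable at a lower-level regular point $\hat x\in H$ where (11) fails. Then there are convex lower-level data with the same values and gradients at $\hat x$, and a convex $F_U$, such that $\hat x$ is a robust local minimizer but (12), with $D=\partial F_U(\hat x)$, fails for every $\xi$.*

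*Proof.* The convex set in (11) contains $0$ on its boundary. So there is a unit vector $w$ with $\langle s,w\rangle\le0$ for all $s$ in that set.

Replace $F_L$ and the $g_j$ by their linearizations at $\hat x$, and add $\|x_2-\hat x_2\|^2$ to $F_L$. By the follower's KKT conditions, $\Upsilon(\hat x_1)=\{\hat x_2\}$, and the graph of $\Upsilon$ is a finite union of polyhedra. Such maps are locally upper Lipschitz [21]. Hence, for some $\ell$, we have $\|x_2-\hat x_2\|\le\ell\|x_1-\hat x_1\|$ on $H$ near $\hat x$.

Thus $\hat x$ is a robust local minimizer of $F_U(x)=\ell\|x_1-\hat x_1\|-\langle w,x_2-\hat x_2\rangle$. Every element of the right side of (12) has inner product at most $-1$ with $(0,w)$, so (12) fails. □

### 3.1. Application of the necessary conditions

In all three examples $\hat x=0$ and $J=\emptyset$. Partial calmness means that $\hat x$ locally minimizes $F_U+\rho(F_L-\varphi)$ on $Z$ for some $\rho>0$.

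**Example 3.6.** Let $n_1=n_2=1$, $\Omega=[0,1]$ and
$$F_U=x_1-2x_2,\qquad G=\nu x_1-\nu^2,\qquad F_L=\tfrac12x_1^2+\tfrac12(x_2-x_1)^2.$$
Then $H=\{x:x_1=x_2\le0\}$ and $\varphi(x_1)=x_1^2/2$, and $0$ is the global minimizer. Here $A=\{0\}$, so both the RCQ and the conclusion (10) fail. The points $(0,t)$, $t>0$, show that partial calmness fails too.

We have $\xi\in\partial_\varepsilon\varphi(0)$ if and only if $\xi^2\le2\varepsilon$. For $s\in(0,1]$, the vector $\nabla F_L(\xi,\xi+s)=(\xi-s,s)$ belongs to $\partial_{\alpha_0}F_L(0)$ with $\alpha_0=(\xi^2+s^2)/2$. Take $\lambda_0=2/s$, $\nu=s$, $\tau=1/s$ and $\gamma=0$. Then
$$(1,-2)+\tfrac2s(-s,s)+\tfrac1s(s,0)=(0,0),$$
and the left side of (R2) is at most $2s$. So (R) holds, even with $\delta=0$.

For the objective $-F_U$, the origin is not a local minimizer. The test at $\varepsilon=0$ misses this, because $K(0,0)=\mathbb R^2$. At $\xi=-\sqrt{2\varepsilon}<0$, however, the residual is $1/\sqrt2$. Positive values of $\varepsilon$ are therefore indispensable.

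**Example 3.7.** Let $n_1=n_2=1$, $I=\emptyset$, $F_U=x_1$ and $F_L=|x_1|+|x_2|$. Then $H=\mathbb R\times\{0\}$ and $\operatorname{cone}A=\mathbb R^2$. The RCQ, closedness and (10) all hold, although $0$ is not a local minimizer.

For $\varepsilon=0$ and $\xi=-1$, the point $(-1,0)$ satisfies (5). By Lemmas 2.4 and 1.3, the residual is at least $1$. Hence (R) rejects a point that the conditions of [24] accept.

**Example 3.8.** Let $x_1=(a,b,c)\in\mathbb R^3$ and $x_2\in\mathbb R$, let $\Omega$ be the closed unit disc, and put
$$F_U=c+x_2,\qquad G=\nu_1a+\nu_2b-c,\qquad F_L=\max\{|a-c|,|x_2|\}+x_2^2.$$
Then $\Upsilon\equiv\{0\}$, the origin is the global minimizer, and (11) holds.

At the points $(-t/2,0,t/2,-t)\in Z$, $t>0$, we have $F_U=-t/2$ and $F_L-\varphi=t^2$. So partial calmness fails. Also,
$$\operatorname{cone}A=\big(N+\mathbb R(1,0,-1)\big)\times\mathbb R,\qquad N=\{(p,q,r):\sqrt{p^2+q^2}\le-r\}.$$
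This cone is not closed: $(0,1,0,0)$ lies in its closure but not in the cone. Theorem 3.4 nevertheless applies. With $\xi=0$ and $\lambda_0=1$, inclusion (12) reads
$$(0,0,1,1)+(0,0,0,-1)+(0,0,-1,0)=0.$$

## 4. Sufficient condition

Sufficient conditions for robust BLPPs were left open in [24, Section 6]; for smooth problems without uncertainty, see [20]. The cones $K(\varepsilon,\xi)$ provide two such conditions, and neither requires generalized convexity of $F_L-\varphi$.

As in [24], $F_U$ is called $\partial^*$-pseudoconvex at $\hat x$ if $F_U(x)<F_U(\hat x)$ implies $\langle u,x-\hat x\rangle<0$ for all $u\in\partial^*F_U(\hat x)$.

**Theorem 4.1** (Sufficient Condition). *Let $\hat x\in H$, and let $\varphi$ be finite near $\hat x_1$. Let $F_U$ be locally Lipschitz with a bounded USRCF at $\hat x$, and put $D=\operatorname{conv}\partial^*F_U(\hat x)$.*

*(a) Suppose that $F_U$ is $\partial^*$-pseudoconvex at $\hat x$. If $0\in D+K(\varepsilon,\xi)$ for all small $\varepsilon\ge0$ and all $\xi\in\partial_\varepsilon\varphi(\hat x_1)$, then $\hat x$ is a robust local minimizer.*

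*(b) Suppose that $F_U$ is directionally differentiable at $\hat x$ with $F_U'(\hat x;\cdot)=\sigma_D$. Then the following are equivalent:*

- *there is $c'>0$ such that $F_U(x)\ge F_U(\hat x)+c'\|x-\hat x\|$ for all $x\in H$ near $\hat x$;*
- *there are $c,\bar\varepsilon>0$ such that*
$$cB\subseteq D+K(\varepsilon,\xi)\qquad\forall\varepsilon\in[0,\bar\varepsilon],\ \xi\in\partial_\varepsilon\varphi(\hat x_1).\tag{15}$$

*Proof.* (a) Let $x\in H$ be near $\hat x$. By Proposition 2.5(b) and Lemma 2.4(i), $x-\hat x\in K(\varepsilon,\xi)^-$ for some pair with $\varepsilon$ small. Choose $u\in D$ with $-u\in K(\varepsilon,\xi)$. Then $\langle u,x-\hat x\rangle\ge0$, and pseudoconvexity excludes $F_U(x)<F_U(\hat x)$.

(b) Since $F_U$ is Lipschitz and directionally differentiable,
$$F_U(x)=F_U(\hat x)+\sigma_D(x-\hat x)+o(\|x-\hat x\|).$$
By compactness of the unit sphere, the growth property is therefore equivalent to $\sigma_D>0$ on $T\setminus\{0\}$.

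If (15) holds, Lemma 1.3 and Proposition 2.5(b) give $\sigma_D(d)\ge c\|d\|$ on $T$.

If (15) fails for $c=\bar\varepsilon=1/k$ for every $k$, then Lemma 1.3 provides unit vectors $d^k\in K(\varepsilon_k,\xi_k)^-$ with $\varepsilon_k\le1/k$ and $\sigma_D(d^k)<1/k$. By Proposition 2.5(a), a cluster point is a unit vector $d\in T$ with $\sigma_D(d)\le0$. □

Part (a) certifies the minimizer in Example 3.6, where the KKT conditions fail.

## 5. Results and conclusion

For a fully convex follower, convex robust constraints and a locally Lipschitz objective with a bounded USRCF, rule (R) holds at every robust local minimizer. It needs no CQ and no assumption on the uncertainty sets.

When $\varphi$ is finite near $\hat x_1$, the rule is equivalent to nonnegativity of $\sigma_D$ on the tangent cone. It then contains the theorem of [24], and the same cones give sufficient conditions. For a regular follower with a sharp minimum, and upper-level constraints in $x_1$ only, exact multipliers exist as well.

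The rule has two limitations. It is a family of approximate systems rather than one finite system. It is also vacuous if $\operatorname{dist}(0,\partial_\varepsilon\varphi(\hat x_1))\to\infty$ as $\varepsilon\downarrow0$, which can happen only when $\varphi$ fails to be finite near $\hat x_1$.

## 6. Future directions

It remains open here how to extend Theorem 3.2 to boundary points of the domain of $\varphi$. It would also be useful to estimate the rate of convergence in (9) for structured data, and to turn the residual into a stopping test for algorithms.

## References

[1] A. Aboussoror and S. Adly, New necessary and sufficient optimality conditions for strong bilevel programming problems. *J. Global Optim.* **70** (2018) 309–327.

[2] K. Bai and J.J. Ye, Directional necessary optimality conditions for bilevel programs. *Math. Oper. Res.* **47** (2022) 1169–1191.

[3] K. Bai, W. Yao, J.J. Ye and J. Zhang, Directional first order approach for a class of bilevel programs. Preprint arXiv:2602.22573 (2026).

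[4] I.M. Bomze and C. Lemaréchal, Necessary conditions for local optimality in difference-of-convex programming. *J. Convex Anal.* **17** (2010) 673–680.

[5] R. Correa, M.A. López and P. Pérez-Aros, Optimality conditions in DC constrained mathematical programming problems. Preprint arXiv:2207.14059 (2022).

[6] N. Dinh, B.S. Mordukhovich and T.T.A. Nghia, Subdifferentials of value functions and optimality conditions for DC and bilevel infinite and semi-infinite programs. *Math. Program.* **123** (2010) 101–138.

[7] J. Dutta and S. Chandra, Convexifactors, generalized convexity, and optimality conditions. *J. Optim. Theory Appl.* **113** (2002) 41–64.

[8] N.A. Gadhi, Comments on "A note on the paper 'Optimality conditions for optimistic bilevel programming problem using convexifactors'". *J. Optim. Theory Appl.* **189** (2021) 938–943.

[9] H. Gfrerer and J.J. Ye, New sharp necessary optimality conditions for mathematical programs with equilibrium constraints. *Set-Valued Var. Anal.* **28** (2020) 395–426.

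[10] R. Henrion and T. Surowiec, On calmness conditions in convex bilevel programming. *Appl. Anal.* **90** (2011) 951–970.

[11] J.-B. Hiriart-Urruty, From convex optimization to nonconvex optimization. Necessary and sufficient conditions for global optimality, in Nonsmooth Optimization and Related Topics. Plenum (1989) 219–239.

[12] J.-B. Hiriart-Urruty and C. Lemaréchal, Convex Analysis and Minimization Algorithms II. Springer (1993).

[13] V. Jeyakumar, G.M. Lee and N. Dinh, New sequential Lagrange multiplier conditions characterizing optimality without constraint qualification for convex programs. *SIAM J. Optim.* **14** (2003) 534–547.

[14] B. Kohli, Optimality conditions for optimistic bilevel programming problem using convexifactors. *J. Optim. Theory Appl.* **152** (2012) 632–651.

[15] G.M. Lee and P.T. Son, On nonsmooth optimality theorems for robust optimization problems. *Bull. Korean Math. Soc.* **51** (2014) 287–301.

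[16] C. Lemaréchal, F. Oustry and C. Sagastizábal, The U-Lagrangian of a convex function. *Trans. Amer. Math. Soc.* **352** (2000) 711–729.

[17] H. Luo, Necessary optimality conditions for bilevel programming using tangential subdifferentials. Preprint arXiv:2609.36948 (2026).

[18] P. Mehlitz, Asymptotic regularity for Lipschitzian nonlinear optimization problems with applications to complementarity-constrained and bilevel programming. Preprint arXiv:2105.01985 (2021).

[19] P. Mehlitz, L.I. Minchenko and A.B. Zemkoho, A note on partial calmness for bilevel optimization problems with linearly structured lower level. *Optim. Lett.* **15** (2021) 1277–1291.

[20] P. Mehlitz and A.B. Zemkoho, Sufficient optimality conditions in bilevel programming. *Math. Oper. Res.* **46** (2021) 1573–1598.

[21] S.M. Robinson, Some continuity properties of polyhedral multifunctions. *Math. Program. Study* **14** (1981) 206–214.

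[22] R.T. Rockafellar, Convex Analysis. Princeton University Press (1970).

[23] R.T. Rockafellar and R.J.-B. Wets, Variational Analysis. Springer (1998).

[24] S. Saini, N. Kailey and I. Ahmad, Optimality conditions and duality results for a robust bi-level programming problem. *RAIRO-Oper. Res.* **57** (2023) 525–539.

[25] J.J. Ye, Constraint qualifications and KKT conditions for bilevel programming problems. *Math. Oper. Res.* **31** (2006) 811–824.

[26] J.J. Ye, X. Yuan, S. Zeng and J. Zhang, Difference of convex algorithms for bilevel programs with applications in hyperparameter selection. *Math. Program.* **198** (2023) 1583–1616.

[27] J.J. Ye and D.L. Zhu, Optimality conditions for bilevel programming problems. *Optimization* **33** (1995) 9–27.
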